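# Estimating extreme quantiles of a randomly truncated time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the tail index and the extreme quantiles of a stationary heavy-tailed sequence which is right-truncated by a second heavy-tailed sequence, independent of the first. When the truncating variables are i.i.d., our estimators are asymptotically normal with the same variance as for independent data. This requires a bias condition and a first-moment bound on exceedance counts, and allows the extremes to cluster. If the tail indices are $\gamma_F$ and $\gamma_G$, the moment bound holds at every intermediate threshold when the strong mixing coefficients are $O(j^{-\theta})$ with $\theta>\max(1,\gamma_G/\gamma_F)$. Below this exponent, there are Hall classes on which no estimator attains the rate of the independent case. For every $\theta\ne1$ we find the minimax rate on such classes. It has three regimes, and our estimators attain it with a sample fraction depending on the class.

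**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62M10.

**Keywords:** Extreme quantile, tail index, random truncation, strong mixing, long memory, minimax rate.

## 1 Introduction

Large insurance claims, river discharges and financial losses are recorded over time, and their extreme values tend to come in groups. The usual model for their size is a survival function $\bar F$ which is regularly varying with index $-1/\gamma_F$. The tail index $\gamma_F$ is then estimated by the method of Hill [8], and extreme quantiles by that of Weissman [16]. For time series, these estimators remain asymptotically normal under mixing and cluster size conditions, but their variance depends on the clustering; see Hsing [9] and Drees [5].

The data may also be incomplete. Under random right truncation, a value $Y$ is recorded only if it does not exceed another variable $T$, whose tail index we denote by $\gamma_G$. Gardes and Stupfler [6] introduced the first extreme quantile estimator in this setting. Their main result, Theorem 4, assumes $\gamma_F\le\gamma_G$ and second-order conditions on both tails. It gives a Gaussian limit when $\gamma_F<\gamma_G$ and the two sample fractions involved have different orders. Their tail index estimator was studied further by Benchaira *et al.* [2] and Stupfler [14]. Estimators based on product-limit integrals, for $\gamma_F<\gamma_G$, are due to Worms and Worms [17] and Benchaira *et al.* [3].

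All these papers assume independent pairs. The product-limit estimator has been studied for mixing truncated data, for instance by Sun and Zhou [15], but we know of no published result on extreme quantiles in that situation.

We extend the conclusion of [6, Theorem 4] to time series, using a different estimator, and determine how much dependence can be tolerated. Suppose that the truncating variables are i.i.d. A value above a high threshold is then recorded with small probability, so that a cluster rarely leaves more than one observation. As a result, confidence intervals designed for independent data remain valid without correction, under a condition which does not require mixing (Theorems 1 and 2). We need no ordering of the tail indices and no second-order condition on $T$.

This effect has a limit. Suppose that the strong mixing coefficients are $O(j^{-\theta})$ with $\theta\neq1$, that $\kappa=\gamma_F/\gamma_G$, and that $F$ is in a Hall class with second-order exponent $\rho>0$. Theorem 4 shows that the minimax rate for the tail index is
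$$n^{-\rho/(1+\mu)},\qquad \mu=\max\Big\{2\rho+\kappa,\ \ 2\rho+\frac1\theta,\ \ \rho+\frac{1+\rho}{\theta}\Big\}.$$
For the logarithm of a quantile with exceedance probability $\beta\le1/n$, this rate is multiplied by $\log(1/\beta)$. Thus only the larger of the costs of truncation and of dependence is paid.

Several ingredients come from earlier work. Conditioning on the dependent sequence is the device used by Kulik and Soulier [10] for stochastic volatility models with long memory. Our covariance bounds are of the kind found in Rio [13]. The lower bounds combine tail perturbations in the manner of Hall and Welsh [7] with Markov chains having long holding times, as in Doukhan *et al.* [4].

Section 2 defines the model and the estimators. Section 3 states the results and Section 4 gives examples. The proofs are in Section 5, except for those of the preliminary results, which are in the Appendix.

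## 2 Framework

Let $(Y_i)_{i\in\mathbb Z}$ and $(T_i)_{i\in\mathbb Z}$ be two strictly stationary sequences of positive random variables, independent of each other, with marginal distribution functions $F$ and $G$. Put
$$\bar F=1-F,\qquad \bar G(y)=\mathbb P(T_1\ge y),\qquad q(\beta)=\inf\{y:\bar F(y)\le\beta\}.$$
Among $(Y_1,T_1),\dots,(Y_n,T_n)$, only the pairs with $Y_i\le T_i$ are recorded. We denote them by $(Y_i^*,T_i^*)$, $1\le i\le N$.

Given an integer $k$, let $u$ be the $(k+1)$th largest of the $Y_i^*$, ties being allowed. Define
$$K(y)=\#\{i:Y_i^*>y\},\qquad H=\frac1{K(u)}\sum_{Y_i^*>u}\log\frac{Y_i^*}{u},\qquad R(y)=\#\{i:Y_i^*\le u,\ T_i^*\ge y\}.$$
For $y\ge u$, every pair with $Y_i\le u$ and $T_i\ge y$ is recorded, so $R(y)$ estimates $nF(u)\bar G(y)$. If $F$ has a Pareto tail with index $1/t$, the recorded log-excesses have a density proportional to $\bar G(ue^x)e^{-tx}$. We therefore set
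$$\hat I_j(t)=\int_0^\infty x^jR(ue^x)e^{-tx}\,dx,\qquad \hat v=\frac{\hat I_2}{\hat I_0}-\Big(\frac{\hat I_1}{\hat I_0}\Big)^2,$$
and let $\hat t>0$ solve
$$\hat I_1(t)/\hat I_0(t)=H.\tag{1}$$
The left-hand side has derivative $-\hat v(t)<0$, so there is at most one solution. Equation (1) is a version of the truncated Pareto likelihood equation of Aban *et al.* [1], with $R$ playing the part of the reverse-time risk set of Lagakos *et al.* [11].

Our estimators of $\gamma_F$, $\bar F(u)$ and $q(\beta)$, and the standard error of the first, are
$$\hat\gamma=\frac1{\hat t},\qquad \hat\alpha=\frac{K(u)}{K(u)+\hat t\,\hat I_0(\hat t)},\qquad \hat q(\beta)=u\Big(\frac{\hat\alpha}{\beta}\Big)^{\hat\gamma},\qquad \hat s=\frac{\hat\gamma^2}{\sqrt{K(u)\,\hat v(\hat t)}}.\tag{2}$$
They are set to $1$ when undefined. They do not use the dates of the observations.

The marginal distributions are assumed to satisfy the following condition.

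**(M)** $F$ is continuous. There are positive constants $\gamma_F,b,b',C$ and a nonincreasing function $\omega$ tending to $0$ such that, for all large $y$ and all $\lambda\ge1$,
$$\Big|\log\frac{\bar F(\lambda y)}{\bar F(y)}+\frac{\log\lambda}{\gamma_F}\Big|\le\omega(y)(1+\log\lambda),\tag{3}$$
$$C^{-1}\lambda^{-b'}\le\frac{\bar G(\lambda y)}{\bar G(y)}\le C\lambda^{-b}.\tag{4}$$

By Potter's bounds, (M) holds whenever $F$ is continuous and $\bar F,\bar G$ are regularly varying with negative indices. Under the second-order condition (C) of [6], one may take $\omega=|\Delta_F|$.

We use two measures of dependence. The strong mixing coefficient $a(j)$ of $(Y_i)$ is the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(Y_i,i\le0)$ and $B\in\sigma(Y_i,i\ge j)$. The coefficient $r_T(j)$ is the supremum of the correlations between square integrable functions of $(T_i)_{i\in E}$ and of $(T_i)_{i\in E'}$, over index sets $E,E'$ at distance at least $j$. The coefficient $r_Y(j)$ is defined in the same way.

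**(S)** $\sum_{j\ge1}r_T(j)<\infty$.

**(J)** For each $j\ge1$, $\ \mathbb P(Y_{1+j}>y\mid Y_1>y)\,\mathbb P(T_{1+j}\ge y\mid T_1\ge y)\to0$ as $y\to\infty$.

If the $T_i$ are i.i.d., both conditions hold whatever $(Y_i)$ is. Condition (S) also covers $m$-dependent truncating sequences. Condition (J) says that the two sequences do not both cluster at the same lag.

## 3 Main results

Throughout, $k=k_n\to\infty$ and $k/n\to0$. Let $\Pi(y)=\mathbb EK(y)=n\int_y^\infty\bar G\,dF$, and let $u_n$ solve $\Pi(u_n)=k$. Put
$$\alpha_n=\bar F(u_n),\qquad \omega_n=\omega(u_n/2),\qquad d_n=\frac1{\alpha_n}\sup_{y\ge u_n/2}\mathbb E\Big|\frac1n\sum_{i=1}^n\mathbb I_{\{Y_i>y\}}-\bar F(y)\Big|.$$
The number $d_n$ measures the relative fluctuation of the exceedance counts before truncation. We begin with the tail index.

**Theorem 1.** *Assume (M), (S) and $d_n\to0$.*

*(i) We have $\hat\gamma-\gamma_F=O_{\mathbb P}(k^{-1/2}+d_n+\omega_n)$.*

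*(ii) If moreover (J) holds and $\sqrt k\,(d_n+\omega_n)\to0$, then $Z_n:=(\hat\gamma-\gamma_F)/\hat s\xrightarrow{d}\mathcal N(0,1)$.*

The next result is the counterpart of [6, Theorem 4].

**Theorem 2.** *Assume (M), (S) and $d_n\to0$, and let $\beta_n>0$ satisfy $\beta_n/\alpha_n\to0$.*

*(i) We have*
$$\sup_{0<\beta\le\beta_n}\frac{|\log(\hat q(\beta)/q(\beta))|}{\log(\alpha_n/\beta)}=O_{\mathbb P}(k^{-1/2}+d_n+\omega_n).$$

*(ii) Under the conditions of Theorem 1(ii),*
$$\sup_{0<\beta\le\beta_n}\Big|\frac{\log(\hat q(\beta)/q(\beta))}{\hat s\,\log(\hat\alpha/\beta)}-Z_n\Big|\xrightarrow{\mathbb P}0 .$$
*If in addition $\bar G$ is regularly varying with index $-1/\gamma_G$ and $\log(\alpha_n/\beta_n)=o(\sqrt k)$, then*
$$\frac{\sqrt k}{\log(\alpha_n/\beta_n)}\Big(\frac{\hat q(\beta_n)}{q(\beta_n)}-1\Big)\xrightarrow{d}\mathcal N\Big(0,\ \gamma_F^2\Big(1+\frac{\gamma_F}{\gamma_G}\Big)^2\Big).\tag{5}$$

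In case (ii), the intervals with endpoints $\hat q(\beta)(\hat\alpha/\beta)^{\pm1.96\hat s}$ have asymptotic coverage 95% simultaneously over all $\beta\le\beta_n$.

The variance in (5) does not involve the dependence structure. It is the value given, for independent data, by the linearization in the proof of [6, Theorem 3] when the error in estimating $\gamma_G$ is negligible. For $\kappa=\gamma_F/\gamma_G<1$, it equals the variance of the tail index estimator of [3] multiplied by $(1-\kappa^2)^3/(1+\kappa^2)<1$.

The roles of the two sequences can be exchanged. If $(Y_i)$ has short memory, then $(T_i)$ only needs to satisfy a law of large numbers in the tail, with no rate. Let $\bar G_n(y)=n^{-1}\#\{1\le i\le n:T_i\ge y\}$.

**Theorem 3.** *Assume (M), $\sum_jr_Y(j)<\infty$ and*
$$d_n':=\sup_{y\ge u_n/2}\mathbb E|\bar G_n(y)-\bar G(y)|\big/\bar G(u_n)\to0.$$
*Then Theorems 1 and 2 hold without (S) and with $d_n$ replaced by $0$.*

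We now bound $d_n$ under strong mixing.

**Proposition 1.** *Assume (M) and $a(j)=O(j^{-\theta})$ with $\theta>0$. Then*
$$d_n\le C\times\begin{cases}(n\alpha_n^{1+1/\theta})^{-1/2}&\text{if }\theta>1,\\ \alpha_n^{-1}(n^{-1}\log n)^{1/2}&\text{if }\theta=1,\\ \alpha_n^{-1}n^{-\theta/(1+\theta)}&\text{if }\theta<1.\end{cases}$$

**Corollary 1.** *Assume (M), (S), (J) and $\sqrt k\,\omega_n\to0$. Let $\bar G$ be regularly varying with index $-1/\gamma_G$, and let $a(j)=O(j^{-\theta})$. The conditions of Theorem 1(ii) are then satisfied if*
$$\theta>\max(1,\gamma_G/\gamma_F).$$
*They are also satisfied if $\theta<1$ and $n^{(1-\theta)/(1+\theta)}\bar G(u_n)/\bar F(u_n)\to0$.*

Our last theorem gives the best possible rate. Fix $\kappa,\rho,\theta>0$, $0<\gamma_-<\gamma_+$ and $C_0\ge2$. Let $\mathcal P$ be the set of laws of two independent stationary sequences such that:

- $a(j)\le C_0j^{-\theta}$ for all $j\geq1$, and $\sum_jr_T(j)\le C_0$;
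- $F$ is continuous and, for some $\gamma_F\in[\gamma_-,\gamma_+]$ and $c_F\in[1/C_0,C_0]$,
$$\big|\log\big(y^{1/\gamma_F}\bar F(y)/c_F\big)\big|\le C_0\,y^{-\rho/\gamma_F}\quad\text{for }y\ge1;$$
- $1/C_0\le\bar G(y)/\bar F(y)^\kappa\le C_0$ for $y\ge1$.

Define
$$\mu=\max\Big\{2\rho+\kappa,\ 2\rho+\frac1\theta,\ \rho+\frac{1+\rho}\theta\Big\},\qquad \delta_n=n^{-\rho/(1+\mu)}.$$

**Theorem 4.** *Let $0<\beta_n\le1/n$.*

*(i) If $\theta\ne1$ and $k=\lfloor n^{(\mu-\kappa)/(1+\mu)}\rfloor$, then*
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\Big|\log\frac{\hat q(\beta_n)}{q(\beta_n)}\Big|>A\,\delta_n\log\frac1{\beta_n}\Big)=0.$$
*For $\theta=1$, this holds with $\delta_n\sqrt{\log n}$ in place of $\delta_n$.*

*(ii) For every $\theta>0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde q}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\Big(\Big|\log\frac{\tilde q}{q(\beta_n)}\Big|>c\,\delta_n\log\frac1{\beta_n}\Big)\ge\frac14 .$$
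*The infimum is over all positive estimators based on $n$, the recorded pairs and their dates.*

*Both statements also hold for the absolute error in estimating $\gamma_F$, without the factor $\log(1/\beta_n)$.*

The first term in $\mu$ gives the rate for independent data. The second is due to the small number of distinct clusters. The third, which matters only for $\theta<1$, is due to clusters that contribute to $F$ but are too rare to occur in the sample.

If $\theta<1/\kappa$, then $\mu>2\rho+\kappa$ for every $\rho$. If $\theta<1$, the same is true for large $\rho$. In this minimax sense, the exponent $\max(1,\gamma_G/\gamma_F)$ in Corollary 1 cannot be lowered.

We do not treat the data-driven choice of $k$. When $\sqrt k\,d_n\not\to0$, or when (J) fails, we obtain rates but no limit law.

## 4 Examples

**Burr marginals.** The simulations of [6] use $\bar F(y)=(1+y^{1/\tau})^{-\tau/\gamma_F}$ and $\bar G=\bar F^\kappa$. Here $\rho=\gamma_F/\tau$, and a pair is recorded with probability $1/(1+\kappa)$. Take $\rho=1$ and $\kappa=1/4$, so that 80% of the pairs are recorded. With i.i.d. truncation, Corollary 1 applies as soon as $\theta>4$, and in particular to every geometrically mixing sequence $(Y_i)$. The minimax rate on the corresponding class is as follows.

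| Mixing exponent | $\theta\ge4$ | $1<\theta<4$ | $0<\theta<1$ |
|---|---|---|---|
| $\delta_n$ | $n^{-4/13}$ | $n^{-\theta/(3\theta+1)}$ | $n^{-\theta/(2\theta+2)}$ |

**Long memory.** The next example involves no mixing assumption. Let $\Phi$ be the standard normal distribution function.

**Proposition 2.** *Assume (M). Let $Y_i=q(1-\Phi(X_i))$, where $(X_i)$ is a stationary standard Gaussian sequence whose correlation at lag $j$ is $O(j^{-D})$, with $0<D<1$. If $k\log n=o(n^D)$, then $\sqrt k\,d_n\to0$.*

## 5 Proofs

### 5.1 Preliminary results

The letters $C,c$ denote positive constants which may change from line to line, and $n$ is large. Write
$$t_0=1/\gamma_F,\qquad \varepsilon_n=k^{-1/2}+d_n,\qquad e(y)=K(y)-\Pi(y),\qquad \psi(y)=(y/u_n)^{-b/2}.$$
Lemmas 1 to 3 are stated under (M), (S) and $d_n\to0$. They use (4) only through its consequences
$$\bar G(y)\le C\bar G(u_n)\psi^2(y)\quad(y\ge u_n/2),\qquad \bar G(6u_n)\ge c\,\bar G(u_n).\tag{6}$$
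The first lemma concerns the deterministic quantities
$$I_j(w,t)=\int_0^\infty x^j\,\frac{\bar G(we^x)}{\bar G(w)}\,e^{-tx}dx,\qquad v=\frac{I_2}{I_0}-\Big(\frac{I_1}{I_0}\Big)^2.$$

**Lemma 1.** *The following hold uniformly in $w\in[u_n/2,2u_n]$, $t\in[t_0/2,2t_0]$ and $0\le j\le3$.*

*(i) The function $y\mapsto\log^j(y/w)\bar G(y)\mathbb I_{\{y>w\}}$ has total variation at most $C\bar G(u_n)$. Also $\int_w^\infty\log^4(y/w)\,dF(y)\le C\alpha_n$.*

*(ii) $\int_w^\infty\log^j(y/w)\bar G(y)\,dF(y)=\bar F(w)\bar G(w)\{t_0I_j(w,t_0)+O(\omega(w))\}$.*

*(iii) $I_j(w,t)\le C$, $I_0(w,t)\ge c$ and $v(w,t)\ge c$.*

*Moreover $k\asymp n\alpha_n\bar G(u_n)$, and for each $\lambda\in(1,2]$ there is $c_\lambda>0$ such that*
$$\Pi(u_n/\lambda)\ge(1+c_\lambda)k,\qquad \Pi(\lambda u_n)\le(1-c_\lambda)k.\tag{7}$$

The second lemma controls the counts at fixed levels. Let
$$B(w,y)=\#\{1\le i\le n:Y_i>w,\ T_i\ge y\}-n\bar F(w)\bar G(y).$$

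**Lemma 2.** *If $\varphi$ vanishes on $(0,u_n/2]$ and has finite total variation $\mathrm{TV}(\varphi)$, then*
$$\mathbb E\Big|\sum_{i=1}^n\varphi(Y_i)-n\mathbb E\varphi(Y_1)\Big|\le n\alpha_nd_n\mathrm{TV}(\varphi).\tag{8}$$
*For $w,y\ge u_n/2$,*
$$\mathbb E|e(y)|+\mathbb E|B(w,y)|\le Ck\varepsilon_n\psi(y),\tag{9}$$
$$\mathbb E|e(w)-e(u_n)|\le C|\Pi(w)-k|^{1/2}+Ckd_n,\tag{10}$$
$$n\,\mathbb E|\bar G_n(y)-\bar G(y)|\le C(k/\alpha_n)^{1/2}\psi(y).\tag{11}$$

The third lemma passes to the random threshold $u$.

**Lemma 3.** *We have $u/u_n\to1$ and $\Pi(u)/k\to1$ in probability, $e(u)=O_{\mathbb P}(k\varepsilon_n)$, and*
$$\int_u^\infty\frac{|R(y)-nF(u)\bar G(y)|}{n\bar G(u_n)}\,\frac{dy}y=O_{\mathbb P}(\sqrt{\alpha_n}\,\varepsilon_n).\tag{12}$$
*If $\sqrt k\,d_n\to0$, then also $e(u)-e(u_n)=o_{\mathbb P}(\sqrt k)$.*

The lower bounds use the following *run process*. Let $0<w\le1/2$ and $L\ge2$, and let $Q,Q'$ be probability laws. Take a stationary Markov chain $(S_i)$ on $\{0,1\}$ which leaves state $1$ with probability $1/L$ and leaves state $0$ with probability $w/((1-w)L)$. When $S_i=0$, draw $Y_i$ from $Q$. On each maximal run of ones, give all the $Y_i$ one common value drawn from $Q'$. All draws are independent. The sequence $(Y_i)$ is stationary, with marginal law $(1-w)Q+wQ'$.

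**Lemma 4.** *Let $\theta>0$. For all small $w$ one can choose $L$, depending only on $w$ and $\theta$, such that the run process satisfies $a(j)\le j^{-\theta}$ for all $j\ge1$, and the expected number of runs of ones meeting $\{1,\dots,n\}$ is at most $w+C_\theta nw^{1+1/\theta}$.*

Finally, we use a special case of a theorem of Peligrad [12, Theorem 2.1].

**Peligrad's theorem.** *Let $(\xi_{n,i})$ be a triangular array of centered, square integrable variables. Suppose that the coefficients $r(j)$ of the rows are bounded by a single sequence tending to $0$. Put $\sigma_n^2=\mathrm{Var}\sum_i\xi_{n,i}$. If $\sum_i\mathbb E\xi_{n,i}^2=O(\sigma_n^2)$ and $(\xi_{n,i}/\sigma_n)$ satisfies Lindeberg's condition, then $\sigma_n^{-1}\sum_i\xi_{n,i}\xrightarrow{d}\mathcal N(0,1)$.*

### 5.2 Proofs of the main results

**Proof of Theorem 1.** Let $m(w)$ and $V(w)$ be the mean and variance of $\log(y/w)$ under the probability measure proportional to $\bar G\,dF$ on $(w,\infty)$. Put $V_n=V(u_n)$. By Lemma 1,
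$$m(w)=(I_1/I_0)(w,t_0)+O(\omega(w)),\qquad V(w)=v(w,t_0)+O(\omega(w)),\qquad V_n\asymp1 .$$
The $j$th moment of $\log(y/w)$ equals $j\,\Pi(w)^{-1}\int_w^\infty\log^{j-1}(y/w)\Pi(y)\,dy/y$, and $\Pi(y)\le Ck\psi^2(y)$ for $y\ge u_n/2$. Lemma 3 therefore gives $m(u)-m(u_n)\to0$ and $V(u)-V_n\to0$ in probability.

*Step 1: the rate.* Since $K(u)H=\int_u^\infty K(y)\,dy/y$,
$$K(u)\{H-m(u)\}=\int_u^\infty e(y)\frac{dy}y-m(u)e(u).\tag{13}$$
By (9) and Lemma 3, the right-hand side is $O_{\mathbb P}(k\varepsilon_n)$ and $K(u)/k\to1$ in probability. Hence $H-m(u)=O_{\mathbb P}(\varepsilon_n)$.

The functions $x^je^{-tx}$ are uniformly bounded for $j\le2$ and $t\in[t_0/2,2t_0]$. So (12) yields, uniformly in such $t$,
$$\frac{\hat I_j(t)}{nF(u)\bar G(u)}=I_j(u,t)+O_{\mathbb P}(\sqrt{\alpha_n}\,\varepsilon_n).\tag{14}$$
It follows that $(\hat I_1/\hat I_0)(t_0)=m(u)+O_{\mathbb P}(\sqrt{\alpha_n}\varepsilon_n+\omega_n)$. It also follows that $\hat v\ge c$ on $[t_0/2,2t_0]$ with probability tending to one. Thus (1) has a solution with probability tending to one, and $\hat t\to t_0$ in probability.

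Since $\partial_tI_j=-I_{j+1}$, the function $v(u,\cdot)$ is uniformly Lipschitz on this interval. Hence $\hat v=V_n+o_{\mathbb P}(1)$ uniformly between $t_0$ and $\hat t$. By the mean value theorem,
$$\hat\gamma-\gamma_F=\frac{\gamma_F^2+o_{\mathbb P}(1)}{V_n}\Big\{H-m(u)+O_{\mathbb P}(\sqrt{\alpha_n}\varepsilon_n+\omega_n)\Big\},\qquad \hat s=\frac{\gamma_F^2+o_{\mathbb P}(1)}{\sqrt{kV_n}}.\tag{15}$$
This proves (i).

*Step 2: removal of the random threshold.* Assume the conditions of (ii), so that $k\varepsilon_n\sim\sqrt k$. By (9) and $u/u_n\to1$, the integral of $|e(y)|\,dy/y$ between $u$ and $u_n$ is $o_{\mathbb P}(\sqrt k)$. By the last assertion of Lemma 3, we may then replace $u$ by $u_n$ on the right of (13), with an error $o_{\mathbb P}(\sqrt k)$. The resulting expression is
$$W_n=\sum_{i=1}^nh(Y_i)\mathbb I_{\{Y_i\le T_i\}},\qquad h(y)=\{\log(y/u_n)-m(u_n)\}\mathbb I_{\{y>u_n\}}.$$
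In view of (15), it remains to show that $W_n/\sqrt{kV_n}\xrightarrow{d}\mathcal N(0,1)$.

*Step 3: the Gaussian limit.* Write
$$W_n=\sum_{i=1}^n\xi_i+\sum_{i=1}^nh(Y_i)\bar G(Y_i),\qquad \xi_i=h(Y_i)\{\mathbb I_{\{Y_i\le T_i\}}-\bar G(Y_i)\}.$$
We have $\int h\bar G\,dF=0$. By (8) and Lemma 1(i), the second sum is $O_{\mathbb P}(kd_n)=o_{\mathbb P}(\sqrt k)$.

Given $\mathcal Y=\sigma(Y_i,i\in\mathbb Z)$, the variable $\xi_i$ is a centered function of $T_i$. Using (8) with $\varphi=h^2\bar G$, and $\bar G(u_n)\to0$, we get
$$\sum_i\mathbb E(\xi_i^2\mid\mathcal Y)=\sum_ih^2(Y_i)\bar G(Y_i)\{1-\bar G(Y_i)\}=kV_n+o_{\mathbb P}(k).$$
Also, by Lemma 1,
$$\sum_i\mathbb E(|\xi_i|^3\mid\mathcal Y)\le\sum_i|h(Y_i)|^3\bar G(Y_i)=O_{\mathbb P}(k).$$

Fix a lag $j\ge1$, and let $\chi_Y,\chi_T$ be the two conditional probabilities in (J) at $y=u_n$. Hölder's inequality and Lemma 1(i) give
$$\mathbb E|h(Y_1)h(Y_{1+j})|\le\{\mathbb Eh^4(Y_1)\}^{1/2}(\alpha_n\chi_Y)^{1/2}\le C\alpha_n\chi_Y^{1/2}.\tag{16}$$
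When $Y_i$ and $Y_{i+j}$ exceed $u_n$, the conditional covariance of their two truncation indicators is at most $\bar G(u_n)\{\chi_T+\bar G(u_n)\}$ in absolute value. Since $\chi_Y^{1/2}\chi_T\le(\chi_Y\chi_T)^{1/2}\to0$,
$$\mathbb E\sum_i|\mathbb E(\xi_i\xi_{i+j}\mid\mathcal Y)|\le Ck\chi_Y^{1/2}\{\chi_T+\bar G(u_n)\}=o(k).$$
The lags beyond $j_0$ contribute at most $2\sum_{j>j_0}r_T(j)\sum_i\mathbb E(\xi_i^2\mid\mathcal Y)$ to the conditional variance. Letting $n\to\infty$ and then $j_0\to\infty$, we obtain
$$\mathrm{Var}\Big(\sum_i\xi_i\ \Big|\ \mathcal Y\Big)=kV_n+o_{\mathbb P}(k).$$

Every subsequence has a further subsequence along which the two variance relations and Lyapunov's condition hold almost surely. Along it, Peligrad's theorem applies conditionally on $\mathcal Y$, because the two sequences are independent. Dominated convergence then gives the unconditional limit. ∎

**Proof of Theorem 2.** Lemmas 1 and 3, (14) and Theorem 1(i) show that
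$$K(u)=n\bar F(u)\bar G(u)\,t_0I_0(u,t_0)\{1+O_{\mathbb P}(\varepsilon_n+\omega_n)\},$$
$$\hat t\,\hat I_0(\hat t)=nF(u)\bar G(u)\,t_0I_0(u,t_0)\{1+O_{\mathbb P}(\varepsilon_n+\omega_n)\}.$$
Hence $\log(\hat\alpha/\bar F(u))=O_{\mathbb P}(\varepsilon_n+\omega_n)$. Moreover $\bar F(u)/\alpha_n\to1$ in probability, by (3). The logarithms of $\hat\alpha/\beta$, $\bar F(u)/\beta$ and $\alpha_n/\beta$ are therefore asymptotically equivalent, uniformly in $\beta\le\beta_n$.

Apply (3) with $y=u$ and $\lambda=q(\beta)/u$. This gives, uniformly in $\beta\le\beta_n$,
$$\log(q(\beta)/u)=\{\gamma_F+O_{\mathbb P}(\omega_n)\}\log(\bar F(u)/\beta).$$
Subtracting this from $\log(\hat q(\beta)/u)=\hat\gamma\log(\hat\alpha/\beta)$, we find, again uniformly,
$$\frac{\log(\hat q(\beta)/q(\beta))}{\log(\hat\alpha/\beta)}=\hat\gamma-\gamma_F+O_{\mathbb P}\Big(\omega_n+\frac{\varepsilon_n}{\log(\alpha_n/\beta_n)}\Big).$$
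With Theorem 1 and (15), this proves (i) and the first part of (ii).

If $\bar G$ is regularly varying, dominated convergence gives $V_n\to(1/\gamma_F+1/\gamma_G)^{-2}$. Hence $\sqrt k\,\hat s\to\gamma_F(1+\gamma_F/\gamma_G)$ in probability. The condition $\log(\alpha_n/\beta_n)=o(\sqrt k)$ allows the logarithm to be linearized, which yields (5). ∎

**Proof of Theorem 3.** The conditional mean of $K(y)$ given $(T_i)$ is $\tilde\Pi(y)=n\int_y^\infty\bar G_n\,dF$. For $y\ge u_n/2$,
$$\mathbb E|\tilde\Pi(y)-\Pi(y)|\le Ckd_n'=o(k).$$
By (7), with probability tending to one there is $\tilde u_n$, a function of $(T_i)$, such that $\tilde\Pi(\tilde u_n)=k$, and $\tilde u_n/u_n\to1$ in probability. By (4),
$$\mathbb E\sum_{j\ge-2}2^{jb/2}\bar G_n(2^ju_n)\le C\bar G(u_n).$$
Also $\bar G_n(12u_n)/\bar G(12u_n)\to1$ in probability. Thus, outside an event of arbitrarily small probability, $(\bar G_n,\tilde u_n)$ satisfies (6) with $b/2$ in place of $b$.

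Now condition on $(T_i)$, and replace $(\bar G,u_n)$ by $(\bar G_n,\tilde u_n)$. Lemma 1 holds, since it uses only (3) and (6). Each count in (9) and (10) is a sum of indicators depending on one $Y_i$ each, and is centered at its mean. As $\sum_j r_Y(j)<\infty$, its variance is at most $C$ times that mean. So (9) and (10) hold with $d_n=0$, while the left-hand side of (11) vanishes. Lemma 3 and Steps 1 and 2 above use nothing else.

In Step 3, let $\xi_i$ be $h(Y_i)\mathbb I_{\{Y_i\le T_i\}}$ minus its conditional mean. These means add up to zero, so $W_n=\sum_i\xi_i$. By the Cauchy–Schwarz inequality, their squares add up to at most $\bar F(\tilde u_n)kV_n$. The conditional variances of the $\xi_i$ therefore add up to $kV_n(1+o(1))$, and their third absolute moments add up to $O(k)$.

Take $\chi_Y,\chi_T$ at the level $u_n/2$. As in (16), the sum of the absolute conditional covariances at a fixed lag $j$ is at most
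$$C(\alpha_n\chi_Y^{1/2}+\alpha_n^2)\ \#\{1\le i\le n-j:\ T_i\ge u_n/2,\ T_{i+j}\ge u_n/2\}.$$
This bound has expectation at most $Ck(\chi_Y^{1/2}+\alpha_n)\chi_T=o(k)$. Large lags are controlled by $r_Y$, and Peligrad's theorem applies as before.

The proof of Theorem 2 is unchanged. In the regularly varying case $V_n$ has the same limit, because $\bar G_n(\lambda u_n)/\bar G(u_n)\to\lambda^{-1/\gamma_G}$ in probability, locally uniformly in $\lambda\ge1/2$ by monotonicity. ∎

**Proof of Proposition 1.** Fix $y\ge u_n/2$, so that $\bar F(y)\le C\alpha_n$. Let $X_i=\mathbb I_{\{Y_i>y\}}-\bar F(y)$ and $\mathcal F_i=\sigma(Y_l,l\le i)$. Integrating $X_{i+j}$ over the event where its conditional mean is positive gives
$$\mathbb E|\mathbb E(X_{i+j}\mid\mathcal F_i)|\le2\min\{\bar F(y),a(j)\}.$$
For an integer $l\ge1$, put $U_i=X_i-\mathbb E(X_i\mid\mathcal F_{i-l})$. Then $|U_i|\le1$ and $\mathbb EU_i^2\le\bar F(y)$. Conditioning on $\mathcal F_i$ shows that $\mathbb EU_iU_{i+j}=0$ for $j\ge l$, and that $|\mathbb EU_iU_{i+j}|\le4\min\{\bar F(y),a(j)\}$ for $1\le j<l$. Hence
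$$\mathbb E\Big|\sum_{i=1}^nX_i\Big|\le\Big(n\bar F(y)+8n\sum_{1\le j<l}\min\{\bar F(y),a(j)\}\Big)^{1/2}+2na(l).$$

If $\theta>1$, let $l\to\infty$. The series is $O(\alpha_n^{1-1/\theta})$. If $\theta=1$, take $l=n$, which gives the bound $C(n\log n)^{1/2}$. If $\theta<1$, take $l=\lceil n^{1/(1+\theta)}\rceil$, which makes both terms $O(n^{1/(1+\theta)})$. Division by $n\alpha_n$ completes the proof. ∎

**Proof of Corollary 1.** Recall that $k\asymp n\alpha_n\bar G(u_n)$. For $\theta>1$, Proposition 1 gives $kd_n^2\le C\bar G(u_n)\bar F(u_n)^{-1/\theta}$. The right-hand side is regularly varying in $u_n$ with index $1/(\theta\gamma_F)-1/\gamma_G$, which is negative when $\theta>\gamma_G/\gamma_F$. For $\theta<1$, it gives $kd_n^2\le Cn^{(1-\theta)/(1+\theta)}\bar G(u_n)/\bar F(u_n)$. ∎

**Proof of Theorem 4.** Put $\alpha=n^{-1/(1+\mu)}$, so that $\delta_n=\alpha^\rho$ and $\log(\alpha/\beta_n)\asymp\log(1/\beta_n)$.

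*Upper bound.* On $\mathcal P$, condition (M) holds with uniform constants and $\omega(y)=2C_0y^{-\rho/\gamma_F}$. Since $k\sim n\alpha^{1+\kappa}$, we have $\alpha_n\asymp\alpha$ and $\omega_n\asymp\delta_n$. The three terms in the definition of $\mu$ give respectively
$$k^{-1/2}\le C\delta_n,\qquad (n\alpha^{1+1/\theta})^{-1/2}\le\delta_n,\qquad \alpha^{-1}n^{-\theta/(1+\theta)}\le\delta_n .$$
By Proposition 1, $\varepsilon_n+\omega_n\le C\delta_n$, with an extra factor $\sqrt{\log n}$ if $\theta=1$.

The constants in Lemmas 1 to 3, in Proposition 1 and in the proofs of Theorems 1(i) and 2(i) depend only on the parameters of $\mathcal P$. Those bounds therefore hold along every sequence of laws in $\mathcal P$. This proves (i).

*Lower bound: the marginals.* Let $s=\eta\alpha^\rho$, where $\eta>0$ is a small constant. Put $\gamma_0=\gamma_-$, $\gamma_1=\gamma_0(1+s)$ and $y_\alpha=\alpha^{-\gamma_0}$. For $y\ge1$ define
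$$\bar F_0(y)=y^{-1/\gamma_0},\qquad \bar F_1(y)=\begin{cases}\bar F_0(y),&y\le y_\alpha,\\ \alpha(y/y_\alpha)^{-1/\gamma_1},&y>y_\alpha.\end{cases}$$
Take $c_{F_0}=1$ and $c_{F_1}=y_\alpha^{-s/\gamma_1}$, which tends to $1$. The function $\log(y^{1/\gamma_1}\bar F_1(y)/c_{F_1})$ vanishes for $y\ge y_\alpha$. For $1\le y\le y_\alpha$ it is nonnegative and equals
$$\frac s{\gamma_1}\log\frac{y_\alpha}y\le\frac s\rho\Big(\frac{y_\alpha}y\Big)^{\rho/\gamma_1}\le\frac\eta\rho\,y^{-\rho/\gamma_1}.$$
So both marginals are allowed in $\mathcal P$ when $\eta\le\rho C_0$.

Let the $T_i$ be i.i.d., with survival function $\bar G_0=\bar F_0^\kappa$ under the first hypothesis and $\bar G_1=\max(\bar F_0^\kappa,\bar F_1^\kappa/2)$ under the second. Then $1/2\le\bar G_j/\bar F_j^\kappa\le1$. The functions $\bar G_0$ and $\bar G_1$ agree up to the point where $(\bar F_1/\bar F_0)^\kappa=2$, and their value there is at most $2^{-1/s}=o(1/n)$. In bounding total variation distances we may therefore use $G_0$ under both hypotheses, at a cost $o(1)$.

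The Kullback–Leibler divergence between the conditional laws of $F_0$ and $F_1$ on $(y_\alpha,\infty)$ is
$$\log(1+s)-\frac s{1+s}\le\frac{s^2}2.\tag{17}$$

*Lower bound: the dependence.* We choose the law of $(Y_i)$ according to the term which attains the maximum in $\mu$.

(a) *The case $\mu=2\rho+\kappa$.* Take the $Y_i$ i.i.d. The data are a function of the $T_i$, of the $\min(Y_i,y_\alpha)$, and of those $Y_i$ for which $T_i\ge y_\alpha$. By (17), the divergence between the two laws of the data is at most $n\alpha^{1+\kappa}s^2/2=\eta^2/2$.

(b) *The case $\mu=2\rho+1/\theta$.* Use the run process of Lemma 4 with $w=\alpha$. Let $Q$ be the common conditional law of $F_0$ and $F_1$ below $y_\alpha$. Under hypothesis $j$, let $Q'$ be the conditional law of $F_j$ above $y_\alpha$. Given the chain, the hypotheses differ only in the value drawn for each run. The divergence between the two laws of $(Y_1,\dots,Y_n)$ is thus at most
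$$(\alpha+C_\theta n\alpha^{1+1/\theta})s^2/2\le C\eta^2.$$

(c) *The case $\mu=\rho+(1+\rho)/\theta$.* Let $w$ be the total variation distance between $F_0$ and $F_1$. By (17) and Pinsker's inequality, $w\le\alpha s=\eta\alpha^{1+\rho}$. Write $F_j=(1-w)Q+wQ_j$ with a common law $Q$, and use the run process with $Q'=Q_j$. If no run meets $\{1,\dots,n\}$, the sample has the same conditional law under both hypotheses. Since $1+\mu=(1+\rho)(1+1/\theta)$, the total variation distance is at most
$$w+C_\theta nw^{1+1/\theta}\le o(1)+C_\theta\eta^{1+1/\theta}.$$

In each case both laws belong to $\mathcal P$. For small $\eta$ and large $n$, the laws of the data are at total variation distance at most $1/2$; in (a) and (b) this follows from Pinsker's inequality. Every test between them then has an error probability of at least $1/4$ under one hypothesis. On the other hand,
$$\gamma_1-\gamma_0=\gamma_0\eta\delta_n,\qquad \log\frac{q_1(\beta_n)}{q_0(\beta_n)}=\gamma_0\eta\delta_n\log\frac\alpha{\beta_n},$$
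where $q_j$ is the quantile function of $F_j$. Considering the test which selects the hypothesis closer to the estimate proves (ii), and the corresponding statement for $\gamma_F$. ∎

**Proof of Proposition 2.** For $y\ge u_n/2$, let $x$ satisfy $1-\Phi(x)=\bar F(y)$. For a standard Gaussian pair with correlation $r$, the covariance of the two indicators of exceeding $x$ is
$$\int_0^r\frac{\exp\{-x^2/(1+z)\}}{2\pi\sqrt{1-z^2}}\,dz.$$
If $|r|\le x^{-2}$, its absolute value is at most $C|r|e^{-x^2}\le C|r|x^2\bar F^2(y)$. This applies to all but $O(x^{2/D})$ lags, and for those lags we use the bound $\bar F(y)$.

Since $x^2\le2\log(1/\bar F(y))$, we obtain, with $\ell_n=\log(1/\alpha_n)\le\log n$,
$$kd_n^2\le Ck\Big(\frac{\ell_n^{1/D}}{n\alpha_n}+\frac{\ell_n}{n^D}\Big)\le C\bar G(u_n)\ell_n^{1/D}+C\,\frac{k\log n}{n^D}.$$
The first term tends to $0$ because $\bar G(u_n)=O(u_n^{-b})$ and $\ell_n=O(\log u_n)$. The second tends to $0$ by assumption. ∎

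## Appendix - Proofs of preliminary results

**Proof of Lemma 1.** For $x\ge0$, let $g(x)=\bar G(we^x)/\bar G(w)$ and $f(x)=\bar F(we^x)/\bar F(w)$. By (6), $g(x)\le Ce^{-bx}$ and $g\ge c$ on $[0,1]$. By (3), once $\omega(w)\le t_0/2$,
$$f(x)\le Ce^{-t_0x/2},\qquad |f(x)-e^{-t_0x}|\le\omega(w)(1+x)e^{\omega(w)(1+x)-t_0x}\le C\omega(w).$$
Since $g$ is nonincreasing, the total variation of $x^jg(x)\mathbb I_{\{x>0\}}$ is at most $2$ for $j=0$, and at most $2j\int_0^\infty x^{j-1}g(x)\,dx\le C$ for $j\ge1$. Together with the first bound on $f$, this gives (i).

An integration by parts, using the second bound on $f$, gives (ii). For (iii), note that $g(x)e^{-tx}$ is at most $e^{-t_0x/2}$ and is bounded below on $[0,1]$.

Taking $j=0$ and $w=u_n$ in (ii) gives $k\asymp n\alpha_n\bar G(u_n)$. Finally,
$$k-\Pi(\lambda u_n)\ge n\bar G(2u_n)\{\bar F(u_n)-\bar F(\lambda u_n)\}\ge c_\lambda k$$
by (3) and (6). In the same way, $\Pi(u_n/\lambda)-k\ge n\bar G(u_n)\{\bar F(u_n/\lambda)-\bar F(u_n)\}\ge c_\lambda k$. ∎

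**Proof of Lemma 2.** Outside a countable set, $\varphi(y)=\int_{[u_n/2,\infty)}\mathbb I_{\{y>z\}}\,d\varphi(z)$. Since $F$ is continuous, (8) follows from Fubini's theorem and the definition of $d_n$.

By (S), for all bounded functions $f_i$,
$$\mathrm{Var}\sum_if_i(T_i)\le\Big(1+2\sum_jr_T(j)\Big)\sum_i\mathbb Ef_i^2(T_i).\tag{18}$$
This gives (11), because $n\bar G(y)\le C(k/\alpha_n)\psi^2(y)$.

Given $(Y_i)$, the count $K(y)$ has mean $\sum_i\bar G(Y_i)\mathbb I_{\{Y_i>y\}}$. By (18), its conditional variance is at most $C$ times this mean. Applying (8) to the mean, we get
$$\mathbb E|e(y)|\le C\Pi(y)^{1/2}+2n\alpha_nd_n\bar G(y).$$
The same argument gives
$$\mathbb E|B(w,y)|\le C\{n\bar F(w)\bar G(y)\}^{1/2}+n\alpha_nd_n\bar G(y).$$
Both bounds are at most $Ck\varepsilon_n\psi(y)$ by (6), which proves (9). Applying the argument to the number of recorded values between $w$ and $u_n$ proves (10). ∎

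**Proof of Lemma 3.** Fix $A>0$, and choose $w_-<u_n<w_+$ with $\Pi(w_\mp)=k(1\pm A\varepsilon_n)$. By (7), $w_\pm/u_n\to1$. By (9) and Markov's inequality, the event $\{K(w_-)>k\ge K(w_+)\}$ has probability at least $1-C/A$. On this event $u\in[w_-,w_+]$. Since $A$ is arbitrary, the first two assertions follow.

Both $K$ and $\Pi$ are nonincreasing. Hence, for $w'\le w\le w''$,
$$e(w'')-\{\Pi(w')-\Pi(w'')\}\le e(w)\le e(w')+\{\Pi(w')-\Pi(w'')\}.\tag{19}$$
Taking $w'=w_-$ and $w''=w_+$, and using (9), gives $e(u)=O_{\mathbb P}(k\varepsilon_n)$.

For $y\ge u$ we have the identity
$$R(y)-nF(u)\bar G(y)=n\{\bar G_n(y)-\bar G(y)\}-B(u,y).$$
When $u\in[w_-,w_+]$, monotonicity gives
$$|B(u,y)|\le|B(w_-,y)|+|B(w_+,y)|+n\bar G(y)\{\bar F(w_-)-\bar F(w_+)\}.$$
Since $n\bar G(w_+)\{\bar F(w_-)-\bar F(w_+)\}\le\Pi(w_-)-\Pi(w_+)$, the last term is at most $CAk\varepsilon_n\psi^2(y)$. Integrating against $dy/y$ and using (9) and (11), we obtain
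$$\int_u^\infty|R(y)-nF(u)\bar G(y)|\frac{dy}y=O_{\mathbb P}\big((k/\alpha_n)^{1/2}+k\varepsilon_n\big).$$
Division by $n\bar G(u_n)\asymp k/\alpha_n$ proves (12).

Finally, suppose that $\sqrt k\,d_n\to0$. Cut $[w_-,w_+]$ into $\nu$ intervals, on each of which $\Pi$ decreases by $2Ak\varepsilon_n/\nu$. By (10), $e(w)-e(u_n)=o_{\mathbb P}(\sqrt k)$ at each of the $\nu+1$ endpoints. By (19),
$$\sup_{w_-\le w\le w_+}\frac{|e(w)-e(u_n)|}{\sqrt k}\le\frac{2A}{\nu}+o_{\mathbb P}(1).$$
Letting $\nu\to\infty$ and then $A\to\infty$ completes the proof. ∎

**Proof of Lemma 4.** The sequence $(S_i,Y_i)$ is a Markov chain with stationary law $\pi=(1-w)\,\delta_0\otimes Q+w\,\delta_1\otimes Q'$, where $\delta_x$ denotes the point mass at $x$. By the Markov property, $a(j)$ is at most the $\pi$-average of the total variation distance between the $j$-step transition law and $\pi$.

Put $\lambda=1-1/((1-w)L)$ and $\lambda'=1-1/L$, so that $0\le\lambda\le\lambda'$. From a state $(0,y)$, the distance is $w\lambda^j$. From a state $(1,y)$, the transition law is
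$$(\lambda')^j\delta_{(1,y)}+\{w+(1-w)\lambda^j-(\lambda')^j\}\,\delta_1\otimes Q'+(1-w)(1-\lambda^j)\,\delta_0\otimes Q.$$
The sum of the last two terms is dominated by $\pi$, so the distance is at most $(\lambda')^j$. Hence $a(j)\le2we^{-j/L}$.

Take $L=cw^{-1/\theta}$, where $c>0$ satisfies $2(c\theta/e)^\theta=1$. Then $L\ge2$ for small $w$, and
$$j^\theta a(j)\le2w(\theta L/e)^\theta=1.$$
A run of ones is in progress at time $1$ with probability $w$, and one starts at any given later time with probability $w/L$. The expected number of runs meeting $\{1,\dots,n\}$ is therefore at most $w+nw/L=w+c^{-1}nw^{1+1/\theta}$. ∎
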